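# The Privacy Price of Stability in Random Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much does a published stable matching reveal about a worker's preferences, and how much more must it reveal to serve workers better? I answer both questions for large one-to-one markets with uniformly random preferences, measuring privacy loss by Liu's (2026) worst-case log-likelihood ratio. With $n$ agents on each side, the smallest loss of any stable mechanism is $\log n+o(1)$, while the worker-optimal mechanism loses $(2+o(1))\sqrt n$. The main result determines the welfare–privacy frontier of this market up to $o(1)$, for target expected ranks $r$ with $(1+c)\log n\le r=o(n/\log n)$ and $c>0$ fixed. An asymptotically optimal mechanism usually selects a matching better than the target, and switches to the firm-optimal matching on rare, carefully chosen profiles. With $k\ge1$ extra workers, the two extreme losses become $\log\frac{n+k}{k+1}$ and $\log\frac{n+k}{k}$, up to $o(1)$. If workers' preferences are independent with full support but not uniform, every stable mechanism still loses at least $\log\frac{n+k+1}{k+2}$, for every $k\ge0$.

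**Keywords:** Prediction Privacy, Stable Matching, Random Markets, Large Deviations

## 1. Introduction

A clearinghouse that announces who works where also discloses something about who wanted what. Liu (2026) measures this disclosure by the largest factor by which the announcement can move an observer's odds between two preference lists of a single worker. The logarithm of that factor is the *privacy loss*. Liu shows that the firm-optimal mechanism has the smallest loss among stable mechanisms, and that this loss is positive. Among symmetric and monotonic stable mechanisms, the loss weakly rises with worker welfare.

These results order mechanisms but do not say how large their losses are. In a large market, one might hope that each worker is hidden in the crowd. I show that she is not, and I compute the rate at which privacy can be exchanged for welfare. Table 1 gives the losses of the two deferred acceptance (DA) mechanisms.

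Table 1: Privacy loss with $n$ single-position firms and uniform preferences, up to $o(1)$.

| Number of workers | Firm-optimal | Worker-optimal |
|---|---|---|
| $n$ | $\log n$ | $2\sqrt n-\frac14\log n-\log\log n+\frac32-\frac12\log\pi$ |
| $n+1$ | $\log (n/2)$ | $\log n$ |
| $n+k$, $k\ge 1$ | $\log\frac{n+k}{k+1}$ | $\log\frac{n+k}{k}$ |

Privacy here comes from unemployment. For large $k$, the worst-case likelihood ratio is about the reciprocal of the share of unmatched workers. Theorem 1 gives a lower bound of this size for any independent full-support distributions of worker preferences. Theorem 2 shows that the worker-optimal mechanism is far more revealing in a balanced market, and that a single extra worker removes almost all of the difference.

The main result concerns the balanced uniform market. There a worker's expected rank ranges from about $n/\log n$ under the firm-optimal mechanism to about $\log n$ under the worker-optimal one. Suppose the designer wants to divide the firm-optimal expected rank by $K$, where $K\to\infty$ and the target remains at least $2\log n$. Theorem 3 shows that the smallest attainable likelihood ratio is then

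$$(1+o(1))\,n\cdot\frac{2K^2}{\log K}.$$

The minimum is over all stable mechanisms, including randomized, asymmetric and non-monotonic ones. The mechanism that attains it almost always delivers half the target rank. It spends the other half of its budget on rare outcomes that are very bad for workers. Those outcomes keep it plausible that any given worker dislikes her employer.

### Related Literature

The loss measure is Liu's (2026) benchmark prediction privacy, which has the form of Pufferfish privacy (Kifer and Machanavajjhala, 2014). Footnote 25 of Liu's paper leaves the frontier open. Kannan, Morgenstern, Roth, and Wu (2015) use differential privacy to compute approximately stable matchings. Fahrenkrog-Petersen et al. (2026) study attackers who interact repeatedly with a matching algorithm. I keep stability exact and the observer passive. I know of no earlier asymptotics for this loss.

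Random matching markets were first analyzed by Wilson (1972) and Knuth (1976). Pittel (1989, 1992) found the average and largest ranks in the extreme stable matchings. Ashlagi, Braverman, and Zhao (2023) show that ranks are approximately exponential in every stable matching. Ashlagi, Kanoria, and Leshno (2017) show that one extra agent makes the core small. These results describe typical outcomes, whereas worst-case privacy depends on the rarest rank. The main new ingredients here are the sharp probability that a proposer gets her last choice, and sharp bounds on how far a designer can raise the probabilities of the worst ranks.

I borrow several tools. The score representation and first-moment method come from Knuth and Pittel, and Lemma B.2 is a variant of the estimates of Pittel (1992) and Ashlagi et al. (2023). Ortega, Ziegler, Arribillaga, and Zhao (2026) prove the balanced uniform case of identity (C.2). The menu description of DA is due to Gonczarowski, Heffetz, and Thomas (2026). Removing an agent and reinserting her at random is a familiar device; see Cai and Thomas (2022) and Kupfer (2026).

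**Organization of the Paper.** Section 2 sets up the model. Section 3 treats the two extreme mechanisms, and Section 4 the frontier between them. Section 5 lists what remains open. All proofs are in the appendices.

## 2. Privacy Loss and Rank Distributions

There are $n\ge2$ firms with one position each and $N=n+k$ workers, where $k\ge0$. Every agent strictly ranks the whole other side and finds every partner acceptable. Rankings are independent. Each firm's ranking is uniform, and each worker's ranking $\theta_w$ has full support. The market is *uniform* if workers' rankings are also uniform, and *balanced* if $k=0$.

A *stable mechanism* $x$ maps each preference profile to a lottery over its stable matchings. An observer knows $x$ and the prior, and sees the selected matching $m$. The privacy loss is

$$L(x)=\max_{m,\,w,\,\theta_w,\,\theta'_w}\ \log\frac{\Pr_x(m\mid\theta_w)}{\Pr_x(m\mid\theta'_w)},$$

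with the convention $0/0=1$.

Let $m^F$ and $m^W$ be the firm-optimal and worker-optimal stable matchings, and let $x^F$ and $x^W$ be the mechanisms that select them. All stable matchings match the same $n$ workers, and each worker finds $m^W$ best and $m^F$ worst (Roth and Sotomayor, 1990). Firm-proposing DA produces $m^F$ whatever the order of proposals (McVitie and Wilson, 1971).

Let $R_w(m)\in\{1,\dots,n\}$ be the rank that a matched worker gives her employer, with 1 the best. Let $Z_j(m)$ count the workers with rank $j$, and let $z_j(x)=\mathbb E_x[Z_j]$. The following reduction adapts Lemmas B.1–B.4 of Liu (2026).

**Lemma 1.** *In a uniform market, every stable mechanism $x$ satisfies*
$$L(x)\ \ge\ \log\frac{\max_j z_j(x)}{\min_j z_j(x)},$$
*and some stable mechanism with the same $z_1,\dots,z_n$ attains equality. For $x\in\{x^F,x^W\}$, the sequence $z_j(x)$ is nonincreasing and $L(x)=\log(z_1/z_n)$.*

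Throughout, $H_i=1+\frac12+\dots+\frac1i$ with $H_0=0$, and $\mathbb E[X;\mathcal E]$ means $\mathbb E[X\mathbf 1_{\mathcal E}]$. Limits are taken as $n\to\infty$.

## 3. The Two Extreme Mechanisms

### 3.1. The Price of Stability

**Theorem 1.** *For any independent full-support distributions of worker rankings, every stable mechanism satisfies*
$$L(x)\ \ge\ \log\frac{N+1}{k+2}.$$
*In a uniform market, $x^F$ has the smallest loss, and uniformly in $k$,*
$$\log\frac N{k+1}-O\!\left(\frac{\log^2N}{N}\right)\ \le\ L(x^F)\ \le\ \log\frac N{k+1}.$$

Both bounds come from one identity. In firm-proposing DA, let $Q_f$ be the number of proposals made by firm $f$. Let $O_f$ be the event that its final partner receives no other proposal. Then, whatever the workers' rankings,

$$(k+1)\,\mathbb E[Q_f]=\mathbb E[\,N+1-Q_f\,;\,O_f\,].\tag{1}$$

A worker who ranks $f$ first gets it whenever it proposes. A worker who ranks $f$ last gets it only if nobody else proposes. The relevant likelihood ratio is therefore $\mathbb E[Q_f]/\Pr(O_f)$, which (1) controls.

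### 3.2. The Price of Worker Optimality

**Theorem 2.** *Consider a uniform market.*

1. *Uniformly in $k\ge1$, $L(x^W)=\log(N/k)+O(1/\log n)$.*
2. *If $k=0$, the expected number of workers who receive their last choice is*
$$z_n(x^W)\sim\sqrt\pi\,e^{-3/2}\,n^{5/4}\,e^{-2\sqrt n},$$
*and*
$$L(x^W)=2\sqrt n-\tfrac14\log n-\log\log n+\tfrac32-\tfrac12\log\pi+o(1).$$

The exponent has a simple heuristic explanation. For a proposing worker to reach her last choice, that firm must receive no earlier proposal, and all other firms must reject her. If firms receive about $t$ proposals each, these events have probabilities near $e^{-t}$ and $e^{-n/t}$. Their product is largest at $t=\sqrt n$. The proof uses an exact formula for $z_n(x^W)$, an integral of a sum over rooted trees.

**Remark 1.** For fixed $k\ge1$, the two extreme matchings agree on almost all workers (Ashlagi et al., 2017). Their privacy losses nevertheless differ by $\log(1+1/k)$ in the limit. With one extra worker, changing the proposing side doubles the worst-case likelihood ratio.

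## 4. The Welfare–Privacy Frontier

This section considers the balanced uniform market. Let $\bar R(m)=\frac1n\sum_wR_w(m)$ be the average rank, and let $\rho(x)=\mathbb E_x[\bar R]$. Define

$$L^*(r)=\inf\{L(x):\ x\text{ is stable and }\rho(x)\le r\}.$$

The relevant targets lie between $\rho(x^W)\sim\log n$ and $\rho(x^F)\sim n/\log n$ (Pittel, 1989).

**Theorem 3.** *Consider the balanced uniform market. Fix $c>0$, and let $r=r_n$ satisfy $(1+c)\log n\le r=o(n/\log n)$. Put*
$$K=\frac{n}{r\log n},\qquad r_0=\max\{r/2,\ \log n\}.$$
*Then*
$$L^*(r)=\log\frac{n^3}{2\,r_0\,(r-r_0)\,(\log n)^2\,\log K}+o(1).$$
*In particular, if $r\ge2\log n$, then $L^*(r)=\log(2nK^2/\log K)+o(1)$.*

**Proof Idea of Theorem 3.** By Lemma 1, no rank may be too common or too rare. A stable matching with average rank $r'$ gives about $n/r'$ workers their first choice. Ranks near $n$ essentially occur only in matchings whose average rank is of order $n/\log n$. A private mechanism must therefore select such matchings with some probability $\eta$, which adds about $\eta n/\log n$ to the expected rank.

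Selecting $m^F$ by an independent coin gives $z_n\approx\eta\log n/n$. The designer can do better by selecting it on profiles where it puts unusually many workers near the bottom of their lists. Lemmas D.1 and D.2 show that the best choice of profiles gives

$$\min_j z_j\approx 2\log(1/\eta)\cdot\frac{\eta\log n}{n}.$$

The likelihood ratio is then inversely proportional to $r'(r-r')$. Since $r'$ cannot fall much below $\log n$, the best choice is $r'=r_0$.

**Example 1.** Let $r=\sqrt n$. Theorem 3 gives $L^*(r)=(2+o(1))\log n$. A lottery between the two DA mechanisms can put weight only about $\log n/\sqrt n$ on $x^F$, so the best such lottery loses $(\frac52+o(1))\log n$. Using intermediate stable matchings thus improves the likelihood ratio by a power of $n$. □

The rise from a logarithmic loss to $2\sqrt n$ takes place entirely within the last unit of expected rank.

**Corollary 1.** *In the balanced uniform market, uniformly in $0<d\le1$,*
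$$\min\{\log\tfrac1d,\ 2\sqrt n\}-O(\log n)\ \le\ L^*\big(\rho(x^W)+d\big)\ \le\ \min\{\log\tfrac1d+3\log n,\ L(x^W)\}.$$

## 5. Concluding Remarks

In balanced uniform markets, every stable mechanism has a privacy loss of at least about $\log n$. Near-optimal worker welfare costs at most three times as much, while exact worker optimality costs about $2\sqrt n$. The analysis has three limits.

**The Ends of the Frontier.** When $r$ is of order $n/\log n$, Theorems 1 and 3 and monotonicity of $L^*$ give only $L^*(r)=\log n+O(1)$. When $r\sim\log n$, I also do not obtain a vanishing error.

**Capacities and Priors.** All results assume one position per firm. For nonuniform worker preferences, I prove only the lower bound in Theorem 1.

**Incentives.** Preferences are taken to be reported truthfully. I make no claim about the incentive properties of the mechanism in Theorem 3.

# Appendices

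## A. Proofs of Section 2

I use Theorem 3.2 of Gonczarowski et al. (2026), which states the following. Run firm-proposing DA without worker $w$. Let $A_w$, her *menu*, be the set of firms that are vacant or prefer $w$ to their resulting partner. Then $m^W$ gives $w$ her favorite firm in $A_w$, and leaves her unmatched if $A_w$ is empty.

*Proof of Lemma 1.* Sum the inequality $\Pr_x(m\mid\theta_w)\le e^{L(x)}\Pr_x(m\mid\theta_w')$ over the matchings that assign $w$ to $f$. Average over lists $\theta_w$ with $f$ in position $i$ and lists $\theta'_w$ with $f$ in position $j$. Summing over $w$ and $f$ gives $z_i\le e^{L(x)}z_j$.

For equality, relabel workers and firms uniformly at random, apply $x$, and undo the relabeling. This preserves stability and every $z_j$. Any two triples $(w,\theta_w,m)$ in which all firms are filled and $w$ has the same rank differ by a relabeling. Hence, under the new mechanism, $\Pr(m\mid\theta_w)$ depends only on that rank $j$, and is proportional to $z_j$. If $w$ is unmatched in $m$, this probability does not depend on $\theta_w$. Equality follows.

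Relabeling does not change $x^F$ or $x^W$. Under either mechanism, $w$ gets her favorite from a set of firms. Given the size $a$ of that set, its positions in her list form a uniformly random subset. For $x^W$, the set is $A_w$, which is independent of $\theta_w$. For $x^F$, it is her set of proposers, and the algorithm uses only her comparisons among them.

Thus $\Pr(R_w=j\mid a)=\binom{n-j}{a-1}/\binom na$. This is nonincreasing in $j$. It equals $a/n$ at $j=1$ and $\mathbf 1\{a=1\}/n$ at $j=n$. Therefore

$$e^{L(x)}=\frac{z_1}{z_n}=\frac{\mathbb E[a]}{\Pr(a=1)}\qquad\text{for }x\in\{x^F,x^W\}.\tag{A.1}$$

*Q.E.D.*

## B. Tools for Balanced Uniform Markets

### B.1. Scores and Cycles

Let each agent give independent uniform $[0,1]$ scores to the other side and prefer lower scores. Given a matching $m$, label agents so that worker $i$ is matched to firm $i$. Let $v_i$ be the score worker $i$ gives her partner, and let $y_j$ be the score firm $j$ gives its partner.

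Let $D_j$ be the set of workers who prefer firm $j$ to their own. If $D_j\ne\emptyset$, let $\nu(j)$ be firm $j$'s favorite in $D_j$. Cycles of $\nu$ correspond to the rotations of Irving and Leather (1986), and the next lemma is standard.

**Lemma B.1.** *Let $m$ be stable. Moving worker $\nu(j)$ to firm $j$, for each $j$ on a cycle of $\nu$, gives a stable matching. Moreover, $m=m^W$ if and only if $\nu$ has no cycle.*

*Proof.* The move makes the workers on the cycle better off, so no set $D_j$ gains a member. Each firm on the cycle receives its favorite in $D_j$. The new matching is therefore stable, and $m\ne m^W$.

Conversely, suppose the set $J$ of firms whose partners differ in $m$ and $m^W$ is nonempty. For $j\in J$, the partner of $j$ in $m^W$ lies in $D_j$, so $\nu(j)$ exists. If worker $\nu(j)$ had the same employer in both matchings, she and firm $j$ would block $m^W$. Hence $\nu$ maps $J$ into $J$ and has a cycle. *Q.E.D.*

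Put $S=\sum_iv_i$ and $\omega(s)=\int_0^1e^{-su}du=(1-e^{-s})/s$. Given $v$, worker $i\neq j$ lies in $D_j$ with probability $v_i$, and events concerning different firms are independent. The probability that firm $j$ is in no blocking pair is

$$h_j=\int_0^1\prod_{l\ne j}(1-v_lu)\,du\ \le\ \omega(S-v_j)\ \le\ \frac1{S-v_j}.\tag{B.1}$$

The probability that firm $j$ is in no blocking pair and $\nu(j)=i$ is $v_ib_{ij}$, where

$$b_{ij}=\int_0^1u\prod_{l\ne i,j}(1-v_lu)\,du\ \le\ \frac1{(S-v_i-v_j)^2}.\tag{B.2}$$

In (B.2), $u$ is firm $j$'s score for worker $i$. The factor $u$ is the chance that its own partner has a lower score.

Lebesgue measure on $\mathbb R^d_+$ can be written as $\frac{s^{d-1}}{(d-1)!}\,ds\,\Pr(d\xi)$, where the point is $s\xi$ and $\xi$ is uniform on the unit simplex. With probability $1-O(d^{-6})$,

$$\Big|d\sum_i\xi_i^2-2\Big|\le d^{-1/4},\qquad \log d-2\sqrt{\log d}\ \le\ d\max_i\xi_i\ \le\ 9\log d.\tag{B.3}$$

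To see this, write $\xi_i=X_i/\sum_lX_l$ with independent standard exponentials $X_i$. By Markov's inequality for the 36th moment, $\sum X_i$ and $\sum X_i^2$ are within $d^{2/3}$ of their means with probability $1-O(d^{-6})$. The distribution function $(1-e^{-u})^d$ of $\max X_i$ gives the remaining bounds.

### B.2. Ranks in All Stable Matchings

**Lemma B.2.** *For every $\gamma\in(0,\frac14)$ there is $C$ such that, with probability $1-O(n^{-4})$, every stable matching $m$ has the following properties, where $\bar R=\bar R(m)$.*

1. *$(1-\gamma)\log n\le\bar R\le(1+\gamma)n/\log n$.*
2. *$Z_1\ge(1-\gamma)n/\bar R-C\log n$, and $Z_j\le(1+\gamma)n/\bar R+C\log n$ for all $j$.*
3. *Every rank is at most $C\bar R\log n$.*
4. *If $\bar R\le(1-\gamma)n/\log n$, at most $C$ workers have rank larger than $n-n/\log n$.*
5. *If $m\ne m^W$, some stable $m'$ satisfies $(1-\gamma)\bar R\le\bar R(m')<\bar R$.*

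*Proof.* **(Step 1: Typical Scores)** Let $t=\sum_jy_j$. With the sides exchanged, (B.1) gives $\Pr(m\text{ stable}\mid y)\le\prod_i\omega(t-y_i)$. Since $-(\log\omega)'(s)\le\min\{\frac12,\frac1s\}$, this is at most $e^{3/2}\omega(t)^n$. The expected number of stable matchings whose vector $y$ lies in a set $B\subset[0,1]^n$ is therefore at most

$$5n\int_0^n\frac{(1-e^{-t})^n}{t}\,\Pr(t\xi\in B)\,dt.\tag{B.4}$$

In particular, the expected number of stable matchings is $O(n\log n)$. Call $y$ *typical* if

$$\log n-\sqrt{\log n}\ \le\ t\ \le\ \frac{n}{\log n-2\sqrt{\log n}}\qquad\text{and}\qquad\sum_jy_j^2\le\frac{3t^2}n.$$

Smaller values of $t$ contribute less than any power of $1/n$ to (B.4). The other two conditions follow from (B.3) and $t\max_j\xi_j\le1$. So, with probability $1-O(n^{-4})$, every stable matching has typical $y$.

**(Step 2: Properties 1–4)** It suffices to show that, given a typical $y$ and the stability of $m$, these properties fail with probability $O(n^{-6})$.

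Whether worker $i$ blocks depends only on her list and the scores other firms give her. The ranks thus remain independent under this conditioning. Moreover, $\Pr(R_i=l)$ is proportional to $\phi_i(l)$, the average of $\prod_{j\in J}(1-y_j)$ over all sets $J$ of $l-1$ firms other than $i$.

Let $p_i=(t-y_i)/(n-1)\sim t/n$. Then

$$e^{-(l-1)p_i}-O(lp_i^2)\ \le\ \phi_i(l)\ \le\ (1-p_i)^{l-1}.$$

The upper bound is Maclaurin's inequality. The lower bound follows from $\prod_J(1-y_j)\ge e^{-\sum_Jy_j}-\frac12\sum_Jy_j^2$ and Jensen's inequality. Because $p_i\to0$ and $np_i\to\infty$, we get $\sum_l\phi_i(l)\sim1/p_i$ and $\sum_ll\phi_i(l)\sim1/p_i^2$. Hence, uniformly in $i$, $l$ and typical $y$,

$$\Pr(R_i=1)\sim\frac tn,\qquad\mathbb E[R_i]\sim\frac nt,\qquad\Pr(R_i=l)\le(1+o(1))\,p_i(1-p_i)^{l-1}.$$

The variables $p_iR_i$ have uniformly exponential tails. Bernstein's inequality therefore gives $\bar R=(1+o(1))n/t$ with the required probability, and property 1 follows. Chernoff bounds for the $Z_j$ give property 2. A union bound gives $\max_iR_i\le8(n/t)\log n$, and hence property 3.

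The hypothesis of property 4 now implies $t\ge(1+\gamma)\log n$ for large $n$. For such $t$, each rank exceeds $n-n/\log n$ with probability at most $n^{-1-\gamma/2}$. The chance that at least $12/\gamma$ ranks do so is at most $n^{-6}$.

**(Step 3: Property 5)** By Step 1 with the sides exchanged, we may assume $S\ge4$. Then $(S-a)^{-1}\le S^{-1}e^{2a/S}$ for $0\le a\le2$. By (B.1) and (B.2), the probability given $v$ that $m$ is stable and $\nu$ contains a specified cycle $\Gamma$ is at most

$$e^8S^{-n}\prod_{j\in\Gamma}(v_j/S).$$

By Maclaurin's inequality, the sum of the last product over cycles of length $\ell$ is at most $(\ell-1)!\binom n\ell n^{-\ell}\le e^{-\ell(\ell-1)/(2n)}$. Integrating over $v$ and summing over matchings, the expected number of stable matchings with $S\geq 4$ and a cycle of length $\ell$ is at most $e^8n(\log n)\,e^{-\ell(\ell-1)/(2n)}$.

So, with the required probability, no cycle is longer than $n^{2/3}$. By property 3, the move in Lemma B.1 then lowers $\bar R$ by at most $Cn^{-1/3}\bar R\log n$. *Q.E.D.*

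### B.3. Deferred Acceptance with Clocks

Give each worker a unit-rate Poisson process $\Pi_w$ and a uniform permutation $\sigma_w$ of $\{1,\dots,n\}$, all independent. Run firm-proposing DA in continuous time, keeping the lowest-numbered vacant firm *active*. Worker $w$'s clock $\Pi_w$ is paused whenever the active firm has already proposed to her. When a clock rings, the active firm proposes to that worker. The $i$-th firm to propose to $w$ takes position $\sigma_w(i)$ in her list.

Each proposal goes to a uniformly random worker whom the firm has not tried. Completing all lists at random therefore produces the uniform market. A clock is never paused before its first ring, so DA ends at

$$\tau=\min\{t:\Pi_w(t)\ge1\text{ for all }w\}.$$

Let $a_w$ be the number of proposals to $w$, so that $a_w\le\Pi_w(\tau)$. Define

$$\hat R_w(t)=\min\{\sigma_w(i):\ i\le\min(\Pi_w(t),n)\},$$

with value $\infty$ before the first point of $\Pi_w$. The processes $\hat R_w$ are independent. Put $\Delta=n^{-1/2}$.

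**Lemma B.3.** *With probability $1-O(n^{-4})$, we have $\max_fQ_f=O(\log^2n)$ and, for every $w$, $a_w\ge\Pi_w(\tau-\Delta)$. In that case*
$$\hat R_w(\tau)\ \le\ R_w(m^F)\ \le\ \hat R_w(\tau-\Delta).\tag{B.5}$$
*In a uniform market with $N\ge n$ workers, $\max_fQ_f=O(\log^2N)$ with probability $1-O(N^{-4})$.*

*Proof.* Each of the following bounds holds with probability $1-O(n^{-4})$. First, $\tau\le5\log n$, and so $\max_wa_w=O(\log n)$. Since $\sum_fQ_f=\sum_wa_w$, the firms' average rank is $O(\log n)$. Property 3 of Lemma B.2, with the sides exchanged, gives $\max_fQ_f=O(\log^2n)$.

There are at most $n^2$ waiting times between proposals. Each is a standard exponential divided by the number of untried workers, so all are $O(\log n/n)$. Each firm is thus active for total time $O(\log^3n/n)$. A worker's clock is paused only while one of her proposers is active, hence for total time $O(\log^4n/n)<\Delta$.

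For the last claim, add $N-n$ firms and let them propose last. This gives a balanced market and can only increase each $Q_f$. *Q.E.D.*

## C. Proofs of Section 3

### C.1. Proof of Theorem 1

**(Step 1: Identity (1))** Fix the workers' rankings, and reveal firms' rankings one proposal at a time. Call a worker *untouched* if she has had no proposal. DA ends when $k$ untouched workers remain.

Suppose $w$ receives her first proposal when there are $u$ untouched workers, herself included. Until she gets a second proposal, every later proposer has tried neither $w$ nor any untouched worker. It is therefore equally likely to propose to each of them. The chance that $w$ never gets a second proposal is

$$\prod_{i=k+1}^{u-1}\frac i{i+1}=\frac{k+1}u.$$

The $q$-th proposal of firm $f$ reaches an untouched worker with probability $u/(N+1-q)$. The factor $u$ cancels, so

$$\Pr(Q_f=q,\ O_f)=\Pr(Q_f\ge q)\,\frac{k+1}{N+1-q}.\tag{C.1}$$

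Multiplying by $N+1-q$ and summing over $q$ proves (1). Summing $(k+1)/u$ over the $n$ first proposals also gives

$$\sum_f\Pr(O_f)=(k+1)(H_N-H_k).\tag{C.2}$$

**(Step 2: The Lower Bound)** Fix $w$, $f$ and $\theta_w$. Let $\theta_w^+$ and $\theta_w^-$ be the lists obtained by moving $f$ to the top and to the bottom. Neither move affects whether $f$ proposes to $w$, since the runs coincide until it does. Neither move affects whether $f$ is her only proposer.

Under $\theta_w^+$, a proposal from $f$ means that $w$ gets $f$ in $m^F$, and hence in every stable matching. Under $\theta_w^-$, if she gets $f$ in some stable matching, then she gets it in $m^F$, so $f$ is her only proposer. Since $\theta_w$ is independent of the other rankings,

$$\begin{aligned}\Pr(f\text{ proposes to }w\mid\theta_w)&\le\Pr\nolimits_x(m(w)=f\mid\theta_w^+)\\&\le e^{L(x)}\Pr\nolimits_x(m(w)=f\mid\theta_w^-)\\&\le e^{L(x)}\Pr(f\text{ is her only proposer}\mid\theta_w).\end{aligned}$$

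Averaging over $\theta_w$ and summing over $w$ gives $e^{L(x)}\ge\mathbb E[Q_f]/\Pr(O_f)$. By (1), $(k+2)\mathbb E[Q_f]\ge(N+1)\Pr(O_f)$, which proves the bound.

**(Step 3: Uniform Markets)** By (A.1), symmetry and (1),

$$e^{L(x^F)}=\frac{\mathbb E[Q_f]}{\Pr(O_f)}=\frac{N+1-\mathbb E[Q_f\mid O_f]}{k+1}.$$

Step 2 then shows that $x^F$ has the smallest loss. By (C.1), $\Pr(O_f)\ge1/N$. Lemma B.3 therefore gives $1\le\mathbb E[Q_f\mid O_f]=O(\log^2N)$. *Q.E.D.*

Combining Step 3 with (C.2) gives, in uniform markets,

$$n\,\mathbb E[Q_f]=(H_N-H_k)\big(N-O(\log^2N)\big).\tag{C.3}$$

When $k=0$, these identities and the symmetry between the two sides also give

$$\rho(x^W)=z_1(x^F)=\mathbb E[Q_f]\le H_n,\qquad z_n(x^F)=H_n/n.\tag{C.4}$$

### C.2. Proof of Theorem 2

*Proof of part 1.* Let $Q_f'$ be the number of proposals made by $f$ in the market without $w$. Insert $w$ at a uniform position in each firm's list. Given the smaller market, firms belong to $A_w$ independently, with probabilities $Q'_f/N<1$. Hence

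$$\mathbb E|A_w|=\frac nN\,\mathbb E[Q'_f],\qquad\Pr(|A_w|=1)=\mathbb E\Big[\sum_f\frac{Q'_f}{N-Q'_f}\ ;\ A_w=\emptyset\Big].$$

The event $A_w=\emptyset$ is the event that $w$ is unmatched. On it, DA runs identically with and without her, so $Q_f'=Q_f$. Exactly $k$ workers are unmatched, so averaging over $w$ gives

$$\Pr(|A_w|=1)=\frac{kn}N\,\mathbb E\Big[\frac{Q_f}{N-Q_f}\Big].$$

Since $Q_f\le N-1$, Lemma B.3 gives $\mathbb E[Q_f/(N-Q_f)]=(1+O(\log^2N/N))\,\mathbb E[Q_f]/N$. By (A.1) and (C.3), applied to both markets,

$$e^{L(x^W)}=\frac Nk\cdot\frac{H_{N-1}-H_{k-1}}{H_N-H_k}\cdot\Big(1+O\Big(\frac{\log^2N}N\Big)\Big).$$

The middle factor lies between $1$ and $1+1/(k(H_N-H_k))$. Finally, $k(H_N-H_k)=\sum_{i=1}^n\frac k{k+i}\ge H_{n+1}-1$. *Q.E.D.*

*Proof of part 2.* **(Step 1: An Exact Formula)** Label each side $0,\dots,n-1$. By symmetry,

$$z_n(x^W)=n!\,\Pr(m^W\text{ is the identity}\mid\text{worker 0 ranks firm 0 last}).$$

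Under this condition, worker 0 lies in $D_j$ for every $j\ge1$. Formulas (B.1) and (B.2) thus apply with $v_0=1$. Since $\nu(j)$ exists for every $j\ge1$, the map $\nu$ has no cycle exactly when $D_0=\emptyset$ and the edges $j\to\nu(j)$ form a tree directed toward 0. By Lemma B.1,

$$z_n(x^W)=n!\int_{[0,1]^{n-1}}T(v)\prod_{i\ge1}(1-v_i)\,dv,\qquad T(v)=\sum_{\text{trees }\nu}\ \prod_{j\ge1}v_{\nu(j)}\,b_{\nu(j)j}.\tag{C.5}$$

For $n=3$ this equals $7/24$, in agreement with the enumeration in Appendix B.1 of Liu (2026).

Write $(v_1,\dots,v_{n-1})=(S-1)\xi$. Then

$$z_n(x^W)=n(n-1)\int_1^n\mathbb E[I(S,\xi)]\,dS,\qquad I=(S-1)^{n-2}\,T(v)\prod_{i\ge1}(1-v_i),\tag{C.6}$$

where $I=0$ if some $v_i>1$.

**(Step 2: Localization)** For $j\ge1$ we have $S/(S-v_j)\le e^{v_j/(S-1)}$. Hence $T(v)\le\prod_{j\ge1}h_j\le eS^{-(n-1)}$, and

$$I\ \le\ e^2S^{-1}e^{-S}(1-1/S)^{n-2}\ \le\ e^4e^{-S-n/S}=e^4e^{-2\sqrt n}e^{-(S-\sqrt n)^2/S}.$$

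The region where $|S-\sqrt n|>n^{1/3}$ or (B.3) fails therefore contributes $O(n^{-5}e^{-2\sqrt n})$ to the integral in (C.6). On the remaining region, uniformly,

$$S^2\sim n,\qquad\max_{i\ge1}v_i=O(\log n/\sqrt n),\qquad V:=\sum_{i\ge0}v_i^2\to3.$$

**(Step 3: The Sum over Trees)** Fix $j\ge1$ and $i\ne j$, and put $s=S-v_i-v_j$. For $u\le\frac12$, the product in (B.2) equals

$$e^{-su}\big(1-\tfrac12(V-v_i^2-v_j^2)u^2+O(u^3)\big).$$

For larger $u$ it is at most $e^{-su}$. Integrating,

$$b_{ij}=s^{-2}\Big(1-\frac{3(V-v_i^2)}{S^2}+o(1/n)\Big)=S^{-2}e^{2v_j/S}c_i\,(1+o(1/n)),$$

where $c_i=(1-v_i/S)^{-2}e^{-3(V-v_i^2)/S^2}$. The errors are uniform, and each tree has $n-1$ edges.

The weighted Cayley formula states that $\sum_\nu\prod_{j\ge1}u_{\nu(j)}=u_0(\sum_iu_i)^{n-2}$. Apply it with $u_i=v_ic_i$. Here $c_0\to1$, and

$$\sum_iv_ic_i=e^{-3V/S^2}\big(S+2V/S+O(S^{-2})\big)=S\exp\big(-V/S^2+o(1/n)\big).$$

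It follows that

$$T(v)\sim S^{-2(n-1)}\,e^2\,S^{n-2}e^{-3}=e^{-1}S^{-n}.$$

We also have $\prod_{i\ge1}(1-v_i)\sim e^{-(S-1)-(V-1)/2}\sim e^{-S}$ and $(1-1/S)^{n-2}\sim e^{-n/S-1/2}$. Thus

$$I\sim e^{-3/2}\,n^{-1}e^{-2\sqrt n}\,e^{-(S-\sqrt n)^2/S}.$$

Substituting $S=\sqrt n+n^{1/4}u$ shows that the last factor integrates to $(1+o(1))\sqrt\pi\,n^{1/4}$. With (C.6), this proves the formula for $z_n(x^W)$.

**(Step 4: First Choices)** By symmetry between the sides, $z_1(x^W)=n\Pr(Q_f=1)$. In the clock construction, let $f$ make the very first proposal, and let $w$ receive it. This proposal is final exactly when $\sigma_w(1)$ is the smallest of $\sigma_w(1),\dots,\sigma_w(a_w)$.

The time $\tau'$ from this proposal to $\tau$ is the maximum of $n-1$ standard exponentials. It is independent of $\sigma_w$ and of the later points of $\Pi_w$. A Poisson variable $X$ with mean $s$ has $\mathbb E[1/(1+X)]=\omega(s)$. The bounds on $a_w$ in Section B.3 therefore give

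$$\mathbb E[\omega(\tau')]\ \le\ \Pr(Q_f=1)\ \le\ \mathbb E[\omega((\tau'-\Delta)^+)]+O(1/n).$$

Now $\tau'/\log n\to1$ in probability, and $\Pr(\tau'<\frac12\log n)\le e^{-\sqrt n/2}$. Both bounds are thus asymptotic to $1/\log n$. Hence $z_1(x^W)\sim n/\log n$, and Lemma 1 gives the formula for $L(x^W)$. *Q.E.D.*

## D. Proofs of Section 4

Define a nondecreasing weight on ranks by

$$\psi(j)=\Big(1-\frac{(n+1-j)\log n}{n}\Big)^+\quad(j\le n),\qquad\psi(\infty)=1,$$

and let $\Psi(m)=\sum_w\psi(R_w(m))$. The weight is positive only for $j>n-n/\log n$, and $\sum_{j\le n}\psi(j)\sim n/(2\log n)$. Every stable matching satisfies $\Psi(m)\le\Psi(m^F)$.

The events below may depend on the clocks and on independent randomization. A rule that selects a stable matching using such an event defines a stable mechanism, by taking the law of its output given the preference profile.

### D.1. Concentrating Bad Ranks on a Rare Event

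**Lemma D.1.** *For every $\lambda\in(0,1)$ there is $C$ such that every event $\mathcal E$ of probability $\eta>0$ satisfies*
$$\mathbb E[\Psi(m^F);\mathcal E]\ \le\ \lambda^{-1}\eta\log(C/\eta)+O(n^{-3}).$$

*Proof.* Let $\hat\Psi=\sum_w\psi(\hat R_w(\tau-\Delta))$. By (B.5), $\Psi(m^F)\le\hat\Psi$ except with probability $O(n^{-4})$, and always $\Psi(m^F)\le n$. It suffices to prove $\mathbb E[e^{\lambda\hat\Psi}]\le C$. Jensen's inequality then gives $\mathbb E[\hat\Psi\mid\mathcal E]\le\lambda^{-1}\log(C/\eta)$.

Conditioning on $\tau$ and on the last worker to be reached,

$$\mathbb E[e^{\lambda\hat\Psi}]\le e^\lambda\int_0^\infty ne^{-t}M(t)^{n-1}dt,\qquad M(t)=\mathbb E\big[e^{\lambda\psi(\hat R_w(t-\Delta))};\ \Pi_w(t)\ge1\big].$$

Let $u\in(0,1)$. If $\psi(\hat R_w(s))>1-u$, then every position drawn by time $s$ is among the last $un/\log n$. Given $a$ draws, this has probability at most $(u/\log n)^a$. Its probability is therefore at most $e^{-s(1-u/\log n)}$, a bound that holds trivially for $s<0$. On the event $\Pi_w(t)=0$, the weight equals 1. Consequently,

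$$M(t)\ \le\ 1-e^\lambda e^{-t}+e^\Delta\int_0^1\lambda e^{\lambda(1-u)}e^{-t(1-u/\log n)}\,du.$$

For $t\le\log n$, the integrand is at most $\lambda e\cdot e^{-t}$. Since $e^\lambda>\lambda e$, there is $c'>0$ such that $M(t)\le1-c'e^{-t}$ on this range for large $n$. For $t>\log n$, we have $M(t)\le1+e^2/n$. Both ranges contribute a bounded amount to the integral over $t$. *Q.E.D.*

**Lemma D.2.** *Fix $\gamma\in(0,1)$, and let $\eta\to0$ with $\eta\ge1/n$. There is an event $\mathcal E$ with $\Pr(\mathcal E)\le\eta$ such that, uniformly in $1\le j\le n$,*
$$\mathbb E[Z_j(m^F);\mathcal E]\ \ge\ (2-2\gamma-o(1))\,\eta\log(1/\eta)\,\frac{\log n}n.$$

*Proof.* **(Step 1: One Worker)** Put

$$g=\tfrac2e(1-\gamma)\log(1/\eta),\qquad t_0=\log(n/g),\qquad\beta=\frac{eg\log n}{n^2}.$$

Then $g\to\infty$, $g\le\log n$, and $t_0\sim\log n$. Let $q_j=\Pr(\hat R_w(t_0)=j)$, which is nonincreasing in $j\le n$. Uniformly for $0\le i\le n/\log n$,

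$$q_{n-i}=\frac{t_0e^{-t_0}}n\sum_{b=0}^{i}\frac{t_0^b}{b!}\,\frac{\binom ib}{\binom{n-1}b}\ \sim\ \frac{g\log n}{n^2}\,e^{i\log n/n}.$$

Indeed, the $b$-th term of the sum is at most $2^b/b!$. For fixed $b$, it differs from $(i\log n/n)^b/b!$ by $o(1)$.

It follows that $q_je^{\psi(j)}\sim\beta$ for $j\ge n-n/\log n$. By monotonicity of $q_j$,

$$q_je^{\psi(j)}\ge(1-o(1))\beta\qquad\text{for all }j\le n.\tag{D.1}$$

Moreover, since $\int_0^1(e-e^u)\,du=1$,

$$\kappa:=\sum_{j\le n}q_je^{\psi(j)}=1-\frac gn+(1+o(1))\frac gn\int_0^1(e-e^u)\,du=1+o(g/n).$$

**(Step 2: A Change of Measure)** Let $\tilde P$ be the probability measure with density

$$\Lambda=\prod_w\kappa^{-1}e^{\psi(\hat R_w(t_0))}\,\mathbf 1\{\Pi_w(t_0)\ge1\}.$$

Under $\tilde P$, the pairs $(\Pi_w,\sigma_w)$ remain independent, and $\tau\le t_0$. Let $\mathcal E$ occur with conditional probability $\min\{1,\eta\Lambda\}$, so that $\Pr(\mathcal E)\le\eta$.

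Fix $w$ and $j$. Let $\mathcal B$ be the event that $\tau\le t_0$ and the following three conditions hold.

- (a) $\hat R_w(t_0-2)=\hat R_w(t_0)=j$.
- (b) $1-n\log\kappa+\sum_{w'\ne w}\psi(\hat R_{w'}(t_0))\le\log(1/\eta)$.
- (c) Some worker other than $w$ has her first Poisson point in $(t_0-1,t_0]$.

The density factor of worker $w$ is constant on $\{\hat R_w(t_0)=j\}$. Given this event and $\Pi_w(t_0)$, the time at which her minimum is drawn is uniform on $[0,t_0]$, or stochastically earlier if $\Pi_w(t_0)>n$. By (D.1), condition (a) has $\tilde P$-probability at least $(1-o(1))\beta$.

Under $\tilde P$, the sum in (b) has mean

$$(1+o(1))\,n\beta\sum_{i\le n}\psi(i)\sim\frac{eg}2=(1-\gamma)\log(1/\eta).$$

Its variance is at most its mean, and $n\log\kappa=o(g)$. By Chebyshev's inequality, (b) has $\tilde P$-probability $1-o(1)$. So does (c), because each other worker meets its requirement with probability at least $(e-1)g/(n\kappa)$. Condition (a) is independent of the other two, so $\tilde P(\mathcal B)\ge(1-o(1))\beta$.

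**(Step 3: Conclusion)** On $\mathcal B$, condition (b) gives $\eta\Lambda\le1$. Thus $\Pr(\mathcal E\cap\mathcal B)=\eta\tilde P(\mathcal B)$. Also $t_0-1<\tau\le t_0$ on $\mathcal B$, so (a) implies $R_w(m^F)=j$ whenever (B.5) holds. Therefore

$$\Pr(\mathcal E,\ R_w(m^F)=j)\ \ge\ (1-o(1))\,\eta\beta-O(n^{-4}).$$

The error is negligible because $\eta\beta\ge n^{-3}$. Summing over $w$ finishes the proof. *Q.E.D.*

### D.2. Proof of Theorem 3

Fix a small $\gamma>0$, and let $\mathcal G$ be the event in Lemma B.2. Constants in $O(\gamma)$ depend only on $c$. The assumptions imply that $K\to\infty$, and that both $r_0$ and $r-r_0$ are of order $r$.

*Proof of the lower bound.* Let $x$ be stable with $\rho(x)\le r$, and let $m$ be its output. Define

$$\mathcal E=\mathcal G\cap\{\bar R(m)>(1-\gamma)n/\log n\},\qquad\eta=\Pr(\mathcal E),\qquad r'=\mathbb E[\bar R(m);\mathcal G\setminus\mathcal E].$$

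The welfare constraint gives

$$\eta\ \le\ \frac{(r-r')\log n}{(1-\gamma)n}=O(1/K).\tag{D.2}$$

Thus $\Pr(\mathcal G\setminus\mathcal E)\to1$, and property 1 of Lemma B.2 gives $r'\ge(1-2\gamma)\log n$ for large $n$. By property 2, the Cauchy–Schwarz inequality, and $\log n=o(n/r)$,

$$z_1(x)\ \ge\ (1-\gamma)\,\frac{n\Pr(\mathcal G\setminus\mathcal E)^2}{r'}-C\log n\ \ge\ (1-O(\gamma))\,\frac n{r'}.\tag{D.3}$$

On $\mathcal G\setminus\mathcal E$, property 4 gives $\Psi(m)\le C$. By property 3, $\Psi(m)=0$ there unless $\bar R(m)\ge n/(2C\log n)$. That event has probability $O(1/K)$ by Markov's inequality. On $\mathcal E$, use $\Psi(m)\le\Psi(m^F)$ and Lemma D.1 with $\lambda=1-\gamma$. The complement of $\mathcal G$ contributes $O(n^{-3})$. Since $\eta\log(C/\eta)\le\eta\log K+C/K$,

$$\Big(\min_jz_j(x)\Big)\sum_{j\le n}\psi(j)\ \le\ \mathbb E[\Psi(m)]\ \le\ \frac{\eta\log K}{1-\gamma}+O(1/K).$$

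Using (D.2), $1/K=r\log n/n$, and $\log K\to\infty$,

$$\min_jz_j(x)\ \le\ (2+O(\gamma))\,\big(r-r'+o(r)\big)\,\frac{(\log n)^2\log K}{n^2}.\tag{D.4}$$

The function $s(r-s)$ is maximized over $s\ge\log n$ at $s=r_0$, and its slope is at most $r$ in absolute value on $[0,r]$. Hence

$$r'(r-r')\le r_0(r-r_0)+2\gamma r\log n=(1+O(\gamma))\,r_0(r-r_0).$$

Divide (D.3) by (D.4) and apply Lemma 1. Letting $n\to\infty$ and then $\gamma\to0$ proves the lower bound. *Q.E.D.*

*Proof of the upper bound.* Among the stable matchings with $\bar R\ge r_0$, let $m^0$ be one with the smallest $\bar R$. If there is none, let $m^0=m^F$.

On $\mathcal G$, property 2 gives $Z_j(m^0)\le(1+\gamma)n/r_0+C\log n+Z_j(m^F)$. By (C.4) and Lemma 1, $\mathbb E[Z_j(m^F)]\le H_n=o(n/r_0)$. Hence

$$\mathbb E[Z_j(m^0)+Z_j(m^F)]\ \le\ (1+O(\gamma))\,n/r_0\qquad\text{for all }j.\tag{D.5}$$

On $\mathcal G$, property 5 gives $\bar R(m^0)\le\max\{r_0/(1-\gamma),\ \bar R(m^W)\}$. Both terms in the maximum are at least $(1-\gamma)\log n$, so

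$$\bar R(m^0)\ \le\ \frac{r_0}{1-\gamma}+\bar R(m^W)-(1-\gamma)\log n.$$

By (C.4), it follows that $\mathbb E[\bar R(m^0)]\le(1+O(\gamma))r_0$.

Take the event $\mathcal E$ from Lemma D.2 with $\eta=(1-C_0\gamma)(r-r_0)\log n/n$, where $C_0$ is a constant depending only on $c$. Let $x$ select $m^F$ on $\mathcal E$ and $m^0$ otherwise. By property 1,

$$\rho(x)\ \le\ (1+O(\gamma))\,r_0+(1+\gamma)\,\eta n/\log n+o(1).$$

For $C_0$ large enough and $\gamma$ small enough, this is at most $r$ for all large $n$.

The right side of (D.5) bounds every $z_j(x)$ from above. Since $\log(1/\eta)\sim\log K$, Lemma D.2 gives

$$\min_jz_j(x)\ \ge\ (2-O(\gamma))\,(r-r_0)\,\frac{(\log n)^2\log K}{n^2}.$$

By Lemma 1, some stable mechanism has the same $z_j$, hence the same expected rank, and loss exactly $\log(\max_jz_j/\min_jz_j)$. Letting $n\to\infty$ and then $\gamma\to0$ proves the upper bound. *Q.E.D.*

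### D.3. Proof of Corollary 1

Run $x^F$ with probability $d/n$ and $x^W$ otherwise. The expected rank is at most $\rho(x^W)+d$. By (C.4), every $z_j$ lies between $d/n^2$ and $n$. Lemma 1 therefore gives $L^*(\rho(x^W)+d)\le\log(n^3/d)$. The mechanism $x^W$ is also feasible, which completes the upper bound.

Conversely, let $x$ be stable with $\rho(x)\le\rho(x^W)+d$. No worker does better than in $m^W$. Each worker who gets her last choice under $x$ but not in $m^W$ adds at least $1/n$ to the average rank. Hence $z_n(x)\le z_n(x^W)+nd$. Since $\sum_jz_j=n$, some $z_j$ is at least 1. Lemma 1 gives $L(x)\ge-\log(z_n(x^W)+nd)$, and Theorem 2 gives the lower bound. *Q.E.D.*
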